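# The Bit Cost of Distributed Best Arm Identification in Linear Bandits with Private Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Base stations that serve different users describe their services by different context vectors, even when one linear demand model holds everywhere. Pooling their observations can greatly shorten learning, but exchanging design matrices is expensive. We study $M$ agents with private arm sets in $\mathbb R^d$ and a shared parameter, all of norm at most one. Each agent must identify its own best arm with fixed confidence. Let $H$ be the complexity of the best centralized allocation over all agents' arms. We give an algorithm that uses $\tilde O(H)$ pulls in total and $\tilde O(M\min\{\sqrt{d(d+H)},d^2\})$ bits. We also show that, in the worst case, $\min\{\sqrt{dH},d^2\}/\mathrm{polylog}(d)$ bits are necessary for any algorithm that uses polynomially many pulls, however interactive it is. The lower bound assumes that $d$ is large, $\ln^{11}d\le M\le d$ and $H\ge d\ln^{34}d$. For polylogarithmic $M$ in this range, the two bounds agree up to logarithmic factors.

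## I. Introduction

A small base station (SBS) can host only a few services, and it must learn from noisy observations which one is most useful. Yahya, Sezgin and Maghsudi [1] model this task as best arm identification (BAI) in a linear bandit, with SBSs as agents and services as arms. In their algorithm, DistLinGapE, the agents send $d\times d$ design matrices to a coordinator. Their analysis assumes identical contexts at all agents. They leave open the sample complexity and communication cost when the contexts differ and each agent seeks a local best arm.

Different contexts change what must be communicated. If the contexts are common knowledge, a count and an average per arm summarize the data. If they are private, an agent does not know which arms of the other agents would inform its decision. Nor does it know how informative their past pulls were. Both arm selection and stopping then depend on a geometry that no participant sees.

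This paper asks how much of that geometry has to be transmitted. For a polylogarithmic number of agents, and in the range stated in the abstract, the answer is the geometric mean of the dimension and the sample complexity, capped at $d^2$.

### A. Paper Contributions

- We propose the Distributed Coordinate-descent Design and Elimination (DistCDE) algorithm. It attains the centralized oracle complexity $H$ up to logarithmic factors, using $\tilde O(M\min\{\sqrt{d(d+H)},d^2\})$ bits (Theorem 1). It does not know $H$, and the number of arms enters only through logarithms. When $H=\tilde O(d)$, each link carries about as much as one context vector during the entire run.
- We reduce optimal experimental design for many comparisons to polylogarithmically many smooth minimizations in $\tilde O(d)$ variables (Lemma 2). This lets the agents find a good joint allocation without pooling their contexts.
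- We prove a lower bound of $\min\{\sqrt{dH},d^2\}/\mathrm{polylog}(d)$ bits for $\ln^{11}d\le M\le d$ and $H\ge d\ln^{34}d$ (Theorem 2). It covers randomized and event-triggered protocols, and it survives any polynomial increase in the number of pulls. At $H=d^3$, nearly a full design matrix's worth of bits is unavoidable.

### B. Paper Organization

Section II reviews earlier work. Sections III and IV give the model and the problem. Section V presents DistCDE, and Section VI gives the lower bound. Section VII discusses the remaining gaps. The proofs are in the appendices.

## II. Related Work

### A. BAI in Linear Bandits

Soare et al. [2] connected linear BAI to experimental design and introduced the oracle complexity. Xu et al. [4] proposed the fully adaptive rule on which [1] builds. Fiez et al. [3] reached the oracle complexity, up to logarithms, by phased elimination.

For unstructured arms, the tradeoff between speedup and rounds is studied in [5], [6], and the number of bits in [7]. The closest work on heterogeneous agents is by Du et al. [8]. They attain a pooled oracle complexity for related kernel bandit tasks, but every agent receives all contexts as input. For regret minimization, Salgia and Zhao [9] count bits, and Yang et al. [10] reduce costs by sketching.

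### B. Communication in Distributed Optimization

The lower bounds for convex minimization in [11], [12] are linear in $d$ up to logarithms. Quadratic lower bounds for linear systems appear in [13], with no promise on conditioning, and nearly matching regression protocols appear in [14]. Dagan et al. [15] prove a noise-tolerant quadratic bound for one-way communication. Braverman et al. [16] use small Wishart eigenvalues to bound the number of matrix–vector queries.

These bounds do not give Theorem 2. Here interaction is unrestricted, the hard instances are polynomially conditioned, and the answer is only an arm index.

### C. Algorithmic and Analytical Tools

DistCDE uses the elimination scheme of [3], accelerated coordinate descent [17], [18], the randomized Hadamard transform [19], and variance estimation by random projections [22]. Communication bounds governed by the trace of a Hessian appear in [20]. Lemma 2 combines the stability of regularized empirical minimization [21] with a halving of the missing design weight.

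The lower bound uses the corruption method [23] and an information direct sum [24]. Its random matrix part borrows the ideas of density restoration [25], covariance reduction by conditioning [26], delocalization through approximate null vectors [27], and resolvent characteristics [28]. We prove the versions that we need.

## III. System Model

**Notations:** We write $\|y\|_A^2=y^\top Ay$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\sigma_i$ are the singular values. The letter $C$ denotes absolute constants that may change from line to line. The symbol $\tilde O$ hides polylogarithmic factors in $d,K,H,1/\Delta$ and $1/\delta$, defined below.

Agent $m\in[M]$ has a finite arm set $\mathcal X_m\subset\mathbb R^d$ that only it knows. The disjoint union $\mathcal X$ of these sets has $K$ arms, and $d,M,K$ are public. Pulling $x$ returns $x^\top\theta^*$ plus independent $\mathcal N(0,1)$ noise. We assume $\|x\|\le1$ and $\|\theta^*\|\le1$.

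In each round, every agent pulls at most one of its own arms, and at least one agent pulls. Between rounds, any agent or the coordinator may open a communication session. Within a session, bits are exchanged over the star network, and the bits already exchanged determine who speaks next. Every session uses at least one bit, and termination is declared in a session.

The communication cost is the total number of bits on all links in both directions. Local computation is exact and free.

## IV. Problem Formulation

Each agent has a unique best arm $x_m^*$, and some agent has at least two arms. For $x\in\mathcal X_m$, let $\Delta_x=(x_m^*-x)^\top\theta^*$. Let $\Delta$ be the smallest positive gap. An algorithm is *$\delta$-correct* if, on every instance, the probability that it stops with a wrong answer at some agent is at most $\delta$.

The pooled complexity is
$$H=\min_{\lambda}\ \max_{m}\ \max_{x\in\mathcal X_m\setminus\{x_m^*\}}\frac{\|x_m^*-x\|^2_{V(\lambda)^{-1}}}{\Delta_x^2},\qquad V(\lambda)=\sum_{x\in\mathcal X}\lambda_xxx^\top .$$
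Here $\lambda$ ranges over probability vectors on $\mathcal X$, and the norm is infinite outside the range of $V(\lambda)$. This is the oracle benchmark of [2], [3], applied to all local comparisons at once. The oracle knows $\theta^*$ and every context. Our normalization gives $H\ge1$.

The goal is to stop after $\tilde O(H)$ pulls in total while sending as few bits as possible.

## V. The DistCDE Algorithm

A *design* is a nonnegative vector $w$ indexed by $\mathcal X$. Each agent stores only its own entries. We write
$$|w|=\sum_xw_x,\qquad A(w)=I+\sum_xw_xxx^\top .$$

### A. Distributed Minimization

The agents first flatten their contexts. They pad $d$ to a power of two, multiply the coordinates by random signs sent by the coordinator, and apply the normalized Hadamard matrix. By Hoeffding's inequality, with probability at least $1/2$,
$$x_i^2\le 2\ln(4dK)/d\quad\text{for all }x\in\mathcal X\text{ and all }i. \tag{1}$$
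They redraw the signs until (1) holds. This orthogonal change of coordinates does not alter the problem.

**Lemma 1.** Let $f:\mathbb R^n\to\mathbb R$ be differentiable and $1$-strongly convex, with minimizer $z^*$. Suppose that $\|z^*\|\le R$, where $R\ge1$, and that each $\partial_if$ is $L$-Lipschitz in the $i$-th variable. For $\zeta,\delta\in(0,1/2]$, put $Q=nLR/(\zeta\delta)$. A point within $\zeta$ of $z^*$ can be found with probability $1-\delta$ from
$$O\big(n\min\{\sqrt L,n\}\log Q\big)$$
partial derivatives. These are needed only to additive accuracy $Q^{-C}$, at points of norm at most $Q^C$.

*Proof.* See Appendix A. ∎

For every function that we minimize, a partial derivative is determined by at most three numbers from each agent. The coordinator broadcasts the index and the rounded derivative, so all agents know every iterate. One query thus costs $\tilde O(M)$ bits.

By (1), the diagonal entries of $A(w)$ are $\tilde O(1+|w|/d)$. Suppose that $b$ is a sum of vectors held by the agents. Minimizing $z^\top A(w)z-2b^\top z$ solves $A(w)z=b$ to inverse polynomial accuracy with $\tilde O(\mathcal B(|w|))$ bits, where
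$$\mathcal B(\Lambda)=M\min\{\sqrt{d(d+\Lambda)},\,d^2\}.$$

### B. Construction of Confidence Widths

Agent 1 draws $g\sim\mathcal N(0,I)$, and the owner of each arm $x$ draws $g_x\sim\mathcal N(0,1)$. The solution of
$$A(w)z=g+\sum_x\sqrt{w_x}\,g_x\,x$$
has law $\mathcal N(0,A(w)^{-1})$. The agents compute $O(\log(K/\delta))$ independent copies, each to accuracy $0.1$ in the $A(w)$-norm.

Fix any $K^2$ vectors $y$. By the $\chi^2$ tail bound, with probability $1-\delta$ the average of $(y^\top z)^2$ is within a factor of two of $\|y\|^2_{A(w)^{-1}}$ for all of them. The owner of $y$ evaluates this average locally.

### C. The Arm Selection Strategy

Let $U$ be a collection of privately held comparison vectors, and define
$$T=\frac1{|U|}\sum_{y\in U}yy^\top,\qquad \Phi(w)=\operatorname{tr}\big(TA(w)^{-1}\big).$$
Thus $\Phi$ is the average variance of the comparisons.

The dual of minimizing $\Phi$ has up to $d^2$ variables. Replacing $T$ by a few Gaussian samples leaves only $\tilde O(d)$ variables. However, the resulting design may omit a light arm that is essential for $T$.

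We therefore do not require the sampled problem to give a good design. With an entropy penalty, its solution contains *half of the weight* of a good design. The agents keep that solution and repeat with half the budget.

**Procedure Average$(U,\Lambda)$**, for $\Lambda$ a power of two. Set $J=1+\log_2\Lambda$, $\beta=1/(J\ln 3K)$ and $v=0$. For $a=\Lambda,\Lambda/2,\dots,1$:

1. Draw $G\in\mathbb R^{d\times k}$ with independent $\mathcal N(0,T/k)$ columns, where $k=\lceil C\beta^{-2}\ln(dKJ/\delta)\rceil$. Each agent draws its own additive share of $G$.
2. Use Lemma 1 to minimize
$$f(Z)=\operatorname{tr}(Z^\top A(v)Z)-2\langle G,Z\rangle+\beta\ln\sum_x\exp\big(h(\sqrt a\,Z^\top x)/\beta\big), \tag{2}$$
where $h(u)=\|u\|^2$ for $\|u\|\le3$ and $h(u)=6\|u\|-9$ otherwise.
3. Let $\tilde p_x\propto\exp(h(\sqrt a\,Z^\top x)/\beta)$, normalized to a total in $[0.9,1.1]$. Replace $v$ by $v+a\tilde p$.

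The procedure returns $v$.

**Lemma 2.** Average returns a design with $|v|\le3\Lambda$. With probability $1-\delta$, the following hold.

- It uses $\mathcal B(\Lambda)$ bits, up to polylogarithmic factors in $d,K,\Lambda,1/\delta$ and $\max_{y\in U}\|y\|$.
- If some design $w$ has $|w|=\Lambda$ and $\Phi(w)\le1$, then $\Phi(v)\le4$.

*Proof.* See Appendix B. ∎

**Algorithm 1: DistCDE.** Flatten the contexts and set $\mathcal S_m=\mathcal X_m$. For $r=1,2,\dots$, until every $\mathcal S_m$ is a singleton:

1. Set $\epsilon_r=2^{-r}$, $J_r=\lceil\log_2(8K^2r^2/\delta)\rceil$ and $c_r=24(2+\sqrt{2J_r})$.
2. Let $U$ consist of the vectors $c_r(x-x')/\epsilon_r$ for distinct arms $x,x'$ in the same $\mathcal S_m$. Set $W=0$ and $\Lambda=1$.
3. While $U$ is nonempty, compute $w=\text{Average}(U,\Lambda)$ and estimate $\|y\|^2_{A(w)^{-1}}$ for $y\in U$. If at least half of the estimates are at most $16$, remove those vectors from $U$ and add $w$ to $W$. Otherwise, double $\Lambda$.
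4. Pull each arm $x$ independently $n_x\sim\text{Poisson}(J_rW_x)$ times. Let $b$ be the sum of context times reward over these pulls.
5. Compute $\hat\theta$ with $\|\hat\theta-A(n)^{-1}b\|_{A(n)}\le1$.
6. Delete $x$ from $\mathcal S_m$ if $(x'-x)^\top\hat\theta>\epsilon_r$ for some $x'\in\mathcal S_m$.

The $i$-th randomized subroutine call is run with failure probability $\delta/(10i^2)$. Outside the subroutines, the agents exchange only counts and control bits.

### D. Sample Complexity and Communication Cost

**Theorem 1.** With probability at least $1-\delta$, DistCDE returns $x_m^*$ at every agent, makes $\tilde O(H)$ pulls in total, and communicates
$$\tilde O\Big(M\min\big\{\sqrt{d(d+H)},\,d^2\big\}\Big)\ \text{bits}.$$

*Proof.* See Appendix B. ∎

## VI. Lower Bound on the Communication Cost

**Theorem 2.** Fix $a\ge1$ and $\delta\le1/10$. Let $d$ be sufficiently large in terms of $a$, let $\ln^{11}d\le M\le d$, and let $H_0\ge d\ln^{34}d$. Consider a $\delta$-correct algorithm, which may use shared randomness. Suppose that on every instance with
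$$H\le H_0,\qquad K\le3d,\qquad \Delta\ge d^{-a-3},$$
it stops within $d^a$ pulls and $B$ bits with probability at least $0.9$. Then
$$B\ge\frac{\min\{\sqrt{dH_0},\,d^2\}}{\ln^Cd}.$$

*Proof.* See Appendix D. ∎

For $H_0\le d^{a-1}$, DistCDE meets this requirement on pulls. If $M$ is also polylogarithmic, the optimal cost on this class is therefore $\tilde\Theta(\min\{\sqrt{dH_0},d^2\})$.

The cost comes from the privacy of the contexts. If the coordinator knew them, it could run Algorithm 1 itself and exchange one count and one rounded reward sum per arm in each phase. That would take $\tilde O(d)$ bits on the same class.

The proof concerns the stopping decision. An algorithm that stops has certified that no nearly unobserved direction of $\theta^*$ could change its answer. We show that a short transcript cannot certify this.

A *standard Gaussian* vector or matrix has independent circular complex Gaussian entries of variance one. Let $\mathrm{KL}(X)$ be the relative entropy of the law of $X$ with respect to the standard Gaussian law of the same shape.

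**Proposition 1.** Let $n$ be large and $\ell=\ln n$. There are $N\le3\ell^{10}$ and weights $c_0=1$ and $c_1,\dots,c_{N-1}\in(0,1]$, with $\sum_lc_l^2\le2$, that have the following property. If $X_0,\dots,X_{N-1}\in\mathbb C^{n\times n}$ are independent and $\sum_l\mathrm{KL}(X_l)\le n^2/\ell^C$, then
$$\mathbb P\Big[\sigma_{\min}\Big(\sum_lc_lX_l\Big)\le\ell^{19}/\sqrt n\Big]\ge\frac12 .$$

*Proof.* See Appendix C. ∎

The entries within each matrix may be dependent, as they are after conditioning on a transcript. The weights $c_1,c_2,\dots$ decrease geometrically. Each new summand then acts mainly on small singular vectors that its owner cannot predict.

## VII. Conclusion and Future Work

Agents with private contexts can match the centralized oracle, up to logarithms, without sharing those contexts. In the range of Theorem 2, with polylogarithmically many agents, the required communication grows as $\sqrt{dH}$ until it reaches the size of a design matrix.

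Several gaps remain. For large $M$, the two bounds differ by a factor of $M$, and our lower bound does not cover a constant number of agents. That bound is also asymptotic: its logarithmic exponent is very large and has not been optimized. Finally, we count total pulls and total bits. DistCDE sends many short messages, and its $d^2$ branch uses centers of gravity. Latency, computation and the balance of pulls among SBSs need separate study.

## Appendix A: Auxiliary Lemmas

### A. Proof of Lemma 1

Normalize $f(z^*)=0$. Convexity and the coordinate condition imply that $\nabla f$ is $nL$-Lipschitz. Let $\xi$ bound the error of a query.

*Coordinate descent.* Put $\alpha=1/(n\sqrt L)$ and start from $x=z=0$. Draw $i$ uniformly and set
$$y=\frac{x+\alpha z}{1+\alpha},\quad u=(1-\alpha)z+\alpha y,\quad g=\partial_if(y),\quad x^+=y-\frac{g}{L}e_i,\quad z^+=u-\frac g{\sqrt L}e_i .$$
Let $V=f(x)+\frac12\|z-z^*\|^2$. With the exact derivative, $f(x^+)\le f(y)-g^2/(2L)$, and
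$$\mathbb E\Big[f(y)-\frac{g^2}{2L}+\frac12\|z^+-z^*\|^2\Big]=f(y)+\frac12\|u-z^*\|^2-\alpha\langle\nabla f(y),u-z^*\rangle\le(1-\alpha)V .$$
For the last step, write $\alpha(u-z^*)=\alpha(y-z^*)+(1-\alpha)(y-x)$. Then use strong convexity at $z^*$, convexity at $x$, and convexity of $\|\cdot\|^2$.

An error of size $\xi$ in $g$ adds at most $\xi^2/(2L)$ to the bound on $f(x^+)$ and moves $z^+$ by at most $\xi$. Young's inequality gives
$$\mathbb EV^+\le(1-\alpha/2)V+2\xi^2/\alpha .$$
Hence $\mathbb EV_t\le(1-\alpha/2)^tnLR^2+4\xi^2/\alpha^2$. After $O(\alpha^{-1}\log Q)$ steps, Markov's inequality gives both the final accuracy and the bound on all iterates. The method aborts if an iterate exceeds that bound.

*Cutting planes.* Start with the ball of radius $2R$. Query all $n$ derivatives at the center of gravity $z$ of the current body. If the approximate gradient has norm at most $\zeta/2$, then $\|z-z^*\|\le\zeta$ and we stop. Otherwise, cut through $z$ using that gradient.

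In the second case, $\|\nabla f(z)\|\ge\zeta/4$ and $\langle\nabla f(z),z-z^*\rangle\ge\|\nabla f(z)\|^2/(nL)$. For $\xi\le Q^{-C}$, the cut therefore preserves the ball of radius $\zeta/(16nL)$ around $z^*$. A cut through the center of gravity removes at least a $1/e$ fraction of the volume [32]. So there are $O(n\log Q)$ cuts. ∎

### B. Standard Facts

We use the Gaussian Poincaré and concentration inequalities, together with the following facts. Here $G$ is standard Gaussian.

- **(F1)** Any $X$ can be coupled with $G$ so that $\mathbb E\|X-G\|_F^2\le\mathrm{KL}(X)$ [29].
- **(F2)** $\sum_i(\sigma_i(A)-\sigma_i(B))^2\le\|A-B\|_F^2$. A rank-$r$ perturbation changes each count $\#\{i:\sigma_i\le t\}$ by at most $r$.
- **(F3)** $\mathbb E\|AGB\|\le C(\|A\|\|B\|_F+\|A\|_F\|B\|)$ (Chevet's inequality [31]). For $n\times n$ matrices, $\mathbb P[\|G\|>3\sqrt n]\le e^{-\Omega(n)}$.
- **(F4)** The eigenvalues of $G^*G/n$ have density proportional to $\prod_{i<j}(\lambda_i-\lambda_j)^2e^{-n\sum_i\lambda_i}$ on $[0,\infty)^n$. The eigenvectors are Haar distributed and independent of the eigenvalues [30].

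For $S\in\mathbb C^{n\times n}$ and $t>0$, define
$$\nu(S,t)=\frac1n\sum_i\frac t{\sigma_i(S)^2+t^2}.$$
Direct differentiation gives
$$\nu\le1/t,\qquad|\partial_t\nu|\le\nu/t,\qquad|\partial_t^2\nu|\le2\nu/t^2. \tag{3}$$
By (F2), $\nu$ is $1/(\sqrt n\,t^2)$-Lipschitz in $S$ for the Frobenius norm, and a rank-$r$ perturbation changes it by at most $r/(nt)$.

For $S=G/\sqrt n$, Gaussian integration by parts in $\mathbb E\operatorname{tr}[S^*S(S^*S+t^2)^{-1}]$ and the Poincaré inequality give
$$t\,\mathbb E\nu+\mathbb E\nu^2=1,\qquad\operatorname{Var}\nu\le1/(n^2t^4). \tag{4}$$

## Appendix B: Proof of Theorem 1

### A. Proof of Lemma 2

The weight bound is immediate. For the variance bound, we show by induction that at stage $j=0,\dots,J$, with $a=\Lambda2^{-j}$,
$$\min_p\Phi(v+ap)\le1+j/J, \tag{5}$$
where $p$ ranges over probability vectors. For $j=0$ this is the hypothesis.

*The population problem.* Assume (5) for some $j<J$. Let $p^*$ minimize
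$$F(p)=\Phi(v+ap)+\beta\sum_xp_x\ln(Kp_x).$$
The penalty lies in $[0,1/J]$, so $\Phi(v+ap^*)\le1+(j+1)/J\le2$.

Write $A=A(v+ap)$ and $q_x(p)=a\,x^\top A^{-1}TA^{-1}x$. This is minus the derivative of $\Phi(v+ap)$ in $p_x$. Optimality gives $p_x^*\propto\exp(q_x(p^*)/\beta)$. Since $a\sum_xp_xxx^\top\preceq A$,
$$\max_xq_x(p^*)\le\sum_xp_x^*q_x(p^*)+\beta\ln K\le\Phi(v+ap^*)+1\le3. \tag{6}$$

*The sampled problem.* Define $\hat\Phi,\hat F,\hat q,\hat p$ in the same way, with $GG^\top$ in place of $T$. Each $\hat q_x(p^*)$ is distributed as $q_x(p^*)\chi_k^2/k$. Similarly, $\hat\Phi(v+ap^*)$ is a weighted sum of $d$ variables $\chi_k^2/k$. With probability $1-\delta/(2J)$, therefore,
$$\max_x|\hat q_x(p^*)-q_x(p^*)|\le\beta/4,\qquad\hat\Phi(v+ap^*)\le4 .$$

By Pinsker's inequality, $\hat F$ is $\beta$-strongly convex in $\ell_1$. Both $\nabla\hat F(\hat p)$ and $\nabla F(p^*)$ are multiples of the all-ones vector. Thus
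$$\beta\|p^*-\hat p\|_1^2\le\langle\nabla\hat F(p^*)-\nabla F(p^*),p^*-\hat p\rangle\le\frac\beta4\|p^*-\hat p\|_1,$$
and $\|p^*-\hat p\|_1\le1/4$.

*Computing $\hat p$.* Let $\hat Z=A(v+a\hat p)^{-1}G$, so that $\hat q_x(\hat p)=a\|\hat Z^\top x\|^2$. The argument for (6) bounds these values by $\hat F(p^*)+1\le6$. All arguments of $h$ at $\hat Z$ therefore lie in its quadratic region, and
$$\nabla f(\hat Z)=2A(v+a\hat p)\hat Z-2G=0 .$$
So $\hat Z$ minimizes (2). Since $h$ is $6$-Lipschitz, accuracy $\beta/(C\sqrt a)$ in $Z$ gives $\|\tilde p-\hat p\|_1\le1/4$.

*Halving.* Coordinatewise, $ap^*\le a\tilde p+a(p^*-\tilde p)_+$, and the last term has weight at most $a/2$. As $\Phi$ is nonincreasing in each coordinate, (5) holds for $j+1$.

At the end, some design $w'$ with $|w'|\le1$ satisfies $\Phi(v+w')\le2$. Since $A(v+w')\preceq2A(v)$, we obtain $\Phi(v)\le4$.

*Communication.* The function (2) is $2$-strongly convex. The gradient of $h$ is $2$-Lipschitz and has norm at most $6$. By (1), the coordinate smoothness of $f$ is at most
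$$2\max_iA(v)_{ii}+a(2+36/\beta)\max_{x,i}x_i^2=\tilde O(1+\Lambda/d).$$
The minimizer has norm at most $\|G\|_F$. This norm, and the norms of the agents' shares of $G$, are polynomially bounded with the required probability.

For a partial derivative, each agent sends three numbers:

- its contribution to the derivative of the first two terms of (2);
- the logarithm of its part of the exponential sum;
- the weighted average of the derivative of $h(\sqrt a\,Z^\top x)$ over its own arms.

All three are polynomially bounded, and inverse polynomial additive accuracy suffices. Lemma 1 with $n=dk$ gives the stated cost. This part does not use (5). ∎

### B. Analysis of Algorithm 1

Work on the event that all subroutine calls succeed. Its complement has probability at most $\delta/6$.

We show by induction that at the start of phase $r$, all best arms are active and all active arms have gap at most $4\epsilon_r$. This holds for $r=1$.

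*The design.* Let $\lambda^*$ attain $H$. By the triangle inequality, every comparison vector of phase $r$ satisfies
$$\|y\|^2_{A(\Lambda\lambda^*)^{-1}}\le64c_r^2H/\Lambda .$$
Once $\Lambda\ge64c_r^2H$, Lemma 2 gives $\Phi(w)\le4$. At least half of $U$ then has variance at most $8$, and hence an estimate at most $16$.

It follows that $\Lambda\le128c_r^2H$ throughout, and that Step 3 has $\tilde O(1)$ iterations. It ends with $|W|=\tilde O(H)$ and $\|y\|^2_{A(W)^{-1}}\le32$ for every comparison vector.

*Rounding.* Let $n_x'\sim\text{Poisson}(W_x)$ independently. We use the identity
$$\|y\|^2_{A(n')^{-1}}=\min\Big\{\|e\|^2+\sum_xn_x'u_x^2:\ y=e+\sum_xn_x'u_xx\Big\}.$$
Take $z=A(W)^{-1}y$, $u_x=x^\top z$ and $e=z+\sum_x(W_x-n_x')u_xx$. The expected objective is at most $\|z\|^2+2\sum_xW_xu_x^2\le64$.

The vector $n$ is a sum of $J_r$ independent copies of $n'$. By Markov's inequality and monotonicity, $\|y\|^2_{A(n)^{-1}}\le128$ for all comparison vectors, except with probability $\delta/(8r^2)$. By a Poisson tail bound, $|n|=\tilde O(H)$, except with probability $\delta/(8r^2)$.

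*Elimination.* In $y^\top(\hat\theta-\theta^*)$, the regularization bias and the numerical error are each at most $\|y\|_{A(n)^{-1}}$. The noise term is Gaussian with standard deviation at most $\|y\|_{A(n)^{-1}}$. Except with probability $\delta/(4r^2)$, all comparison vectors thus satisfy
$$|y^\top(\hat\theta-\theta^*)|\le\sqrt{128}\,(2+\sqrt{2J_r})\le c_r/2 .$$
Every active reward difference is therefore estimated within $\epsilon_r/2$. The best arms survive, and every survivor has gap at most $3\epsilon_r/2\le4\epsilon_{r+1}$.

The failure probabilities sum to less than $\delta$. There are $O(\log(4/\Delta))$ phases, each using $\tilde O(H)$ pulls and $\tilde O(\mathcal B(H))$ bits. ∎

## Appendix C: Proof of Proposition 1

Fix
$$\varrho=\ell^{-9},\qquad\omega=\ell^{-51},\qquad\psi=\omega^{80},\qquad\eta_0=\psi^2,\qquad\varepsilon=\eta_0^5 .$$
Let $\eta_l=\eta_0(1+\varrho)^{-l}$, and let $L$ be the first index with $\eta_L\le2\ell^{18}/n$. Then $L\le2\ell^{10}$ and $\eta_L\ge\ell^{18}/n$. Set $N=L+1$ and
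$$c_l^2=s_l=4\varrho\eta_l=4(\eta_{l-1}-\eta_l)\qquad(1\le l\le L),$$
so that $\sum_ls_l\le4\eta_0$. Put $\vartheta=\ell^{19}/\sqrt n$.

Conditional relative entropies are averaged over the conditioning. Call $X$ *$\lambda$-dense* if the following holds for both $X$ and $X^*$: every jointly distributed nonzero vector $w$ with $I(w;X)<\infty$ satisfies
$$\mathrm{KL}(X\hat w\mid w)\le I(w;X)+\lambda,\qquad\hat w=w/\|w\| .$$

**Lemma 3.** Let $n/2<k\le n$. Let $X_0,\dots,X_L$ be independent $k\times k$ matrices with $\sum_l\mathrm{KL}(X_l)\le\varepsilon n^2$. If $X_0$ is $2\varepsilon n$-dense, then $\mathbb P[\sigma_{\min}(\sum_lc_lX_l)>\vartheta]\le1/4$.

### A. Reduction to Lemma 3

We prove by induction on $k\le n$ that all independent $k\times k$ matrices satisfy, with $S=\sum_lc_lX_l$,
$$\mathbb P[\sigma_{\min}(S)>\vartheta]\le\frac14+\frac{\sum_l\mathrm{KL}(X_l)+2\varepsilon n(n-k)}{\varepsilon n^2}. \tag{7}$$
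The case $k=n$ gives the proposition.

The claim is trivial if $k\le n/2$ or if the total relative entropy exceeds $\varepsilon n^2$. Otherwise, it follows from Lemma 3 when $X_0$ is dense.

If $X_0$ is not dense, take a violating $w$, after passing to adjoints if necessary. Choose it so that $(w,X_0)$ is independent of the other matrices. Reveal $\mathcal R=(w,X_0\hat w,\dots,X_L\hat w)$. The matrices remain independent given $\mathcal R$.

Choose $k\times(k-1)$ isometries $Q_2=Q_2(w)$ and $Q_1=Q_1(\mathcal R)$ with $Q_2^*\hat w=0$ and $Q_1^*S\hat w=0$. Data processing and the chain rule give
$$\mathrm{KL}(Q_1^*X_lQ_2\mid\mathcal R)\le\mathrm{KL}(X_lQ_2\mid w,X_l\hat w)=\mathrm{KL}(X_l)+I(w;X_l)-\mathrm{KL}(X_l\hat w\mid w).$$
The total relative entropy thus falls by at least $2\varepsilon n$ on average.

Moreover, $\|u^*Q_1^*S\|=\|u^*Q_1^*SQ_2\|$ for every $u$, so $\sigma_{\min}(S)\le\sigma_{\min}(Q_1^*SQ_2)$. Apply (7) in dimension $k-1$ given $\mathcal R$, and average. ∎

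It remains to prove Lemma 3. We keep all parameters fixed and write $n$ for $k$. This changes the hypotheses only by constant factors.

### B. Removing Directions of Large Variance

**Lemma 4.** If $\mathrm{KL}(X)<\infty$, we can write $X=Z+G+\phi$ and find a $\sigma$-field $\mathcal F$ with these properties:

- $Z$ is $\mathcal F$-measurable, and $G$ is standard Gaussian and independent of $\mathcal F$;
- $\mathbb E(\|Z\|_F^2+\|\phi\|_F^2)\le C\,\mathrm{KL}(X)$;
- $\mathbb E[|\langle B,\phi\rangle|^2\mid\mathcal F]\le C\|B\|_F^2$ for all matrices $B$.

*Proof.* Regard $X$ as a real vector, scaled so that the reference law is $\mathcal N(0,I)$. While some direction has conditional variance above $4$, reveal the coordinate along a top eigenvector of the conditional covariance. These directions are orthonormal, so the process stops. Let $\mathcal F$ record the revealed values.

Adaptively chosen orthonormal coordinates of a standard Gaussian are independent and standard. Hence
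$$\mathrm{KL}(X)=\mathbb E\sum_tD_t+\mathbb ED_\perp ,$$
where $D_t$ is the relative entropy of the $t$-th revealed coordinate given the past, and $D_\perp$ is that of the remainder given $\mathcal F$.

A variance above $4$ forces $D_t\ge(3-\ln4)/2>1/2$. The entropy inequality with the test function $x^2/4$ bounds the conditional second moment of that coordinate by $4D_t+2\ln2\le7D_t$.

Given $\mathcal F$, couple the remainder with a Gaussian by (F1). Complete $G$ with independent Gaussians in the revealed directions. Then $\mathbb E\|X-G\|^2\le C\,\mathrm{KL}(X)$. Set $Z=\mathbb E[X-G\mid\mathcal F]$. Given $\mathcal F$, the vector $\phi$ is centered and has standard deviation at most $2+1$ in every direction. ∎

Apply Lemma 4 independently to $X_1,\dots,X_L$, and let $\mathcal F$ be generated by all the resulting $\sigma$-fields. With probability at least $0.9$,
$$\sum_l\big(\|Z_l\|_F^2+\mathbb E[\|\phi_l\|_F^2\mid\mathcal F]\big)\le C\varepsilon n^2 .$$
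From now on, condition on such a value of $\mathcal F$. Then $X_0$ and the pairs $(G_l,\phi_l)$ are independent. Define
$$S_0=\frac{X_0+\sum_{l\ge1}c_lZ_l}{\sqrt n},\qquad S_l=S_{l-1}+\sqrt{\frac{s_l}n}\,(G_l+\phi_l).$$
Thus $S_L=\sum_lc_lX_l/\sqrt n$. Couple $X_0$ with a Gaussian $G_0$ by (F1). Independence of the $G_l$ and the Cauchy–Schwarz inequality give
$$\mathbb E\|S_0-G_0/\sqrt n\|_F^2\le C\varepsilon n,\qquad\mathbb E\|S_l-G_0/\sqrt n\|_F^2\le C\eta_0n\le\psi n . \tag{8}$$

### C. Small Singular Vectors Are Spread

**Lemma 5.** Let $S=S_l$ and $a\in\{\omega^4,\omega^{20}\}$. Suppose that $v=v(S)$ is a unit vector with $\mathbb E\|Sv\|^2\le Ca^2$. Then $v$ can be coupled with a standard Gaussian $g$ so that $\mathbb E\|v-g/\sqrt n\|^2\le C\sqrt a$. The same holds for $S^*$.

*Proof.* Write $S=X_0/\sqrt n+E$, where $E$ is independent of $X_0$. Put $\zeta=a^{1/2}$ and $b=a^{3/4}$. Let $w=v+\xi$, where, given $(X_0,E)$, the vector $\xi$ is circular Gaussian with covariance $(b^2/n)(S^*S+\zeta^2)^{-1}$. Then
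$$\mathbb E\|\xi\|^2\le\sqrt a,\qquad\mathbb E\|Sw\|^2\le b^2(1+C\sqrt a),\qquad\mathbb E\ln\|w\|\ge\mathbb E\ln|1+v^*\xi|\ge0 .$$
The last inequality holds because $\ln|z|$ is subharmonic.

Let $\mathsf h$ denote differential entropy. Translation, scaling and the Gaussian maximum entropy bound give
$$\mathsf h(X_0\hat w\mid w,E)=\mathsf h(\sqrt n\,Sw\mid w,E)-2n\,\mathbb E\ln\|w\|\le n\ln(\pi eb^2)+Cn\sqrt a .$$
Every $Y\in\mathbb C^n$ satisfies $\mathrm{KL}(Y)\ge n\ln\pi-\mathsf h(Y)$. The information $I(w;X_0\mid E)$ is finite, so denseness applies for almost every $E$ and yields
$$I(w;X_0\mid E)\ge-n-n\ln b^2-Cn\sqrt a .$$
Also, $\mathsf h(w\mid X_0,E)=n\ln(\pi eb^2/n)-\mathbb E\ln\det(S^*S+\zeta^2)$. Adding the two expressions,
$$\mathsf h(w)\ge n\ln(\pi e/n)-\big[n+\mathbb E\ln\det(S^*S+\zeta^2)\big]-Cn\sqrt a . \tag{9}$$

Expansion in principal minors gives
$$\mathbb E\det(G_0^*G_0/n+\zeta^2)=\frac{n!}{n^n}\sum_j\binom nj\frac{(n\zeta^2)^j}{j!}\le e\sqrt n\,e^{-n+2n\zeta}.$$
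The function $\sigma\mapsto\ln(\sigma^2+\zeta^2)$ is $1/\zeta$-Lipschitz. By Jensen's inequality, (F2) and (8), the bracket in (9) is at most
$$\ln(e\sqrt n)+2n\zeta+n\sqrt\psi/\zeta\le Cn\sqrt a .$$
Since $\mathbb E\|w\|^2\le1+\sqrt a$, we conclude that $\mathrm{KL}(\sqrt n\,w)\le Cn\sqrt a$. Now apply (F1) and the bound on $\xi$. ∎

**Lemma 6.** Let $(\sigma_i,u_i,v_i)$ be the singular triples of $S_{l-1}$. For deterministic $u,v$, let $q(u,v)=\mathbb E|u^*\phi_lv|^2$. There is a function $\Xi$ of $S_{l-1}$ with $\mathbb E\Xi\le C\omega$ such that
$$\sum_{i,j}d_id_j\,q(u_i,v_j)\le Cn^2\ell^2\,\Xi$$
whenever $0\le d_i\le1/\sigma_i$ and $\sum_id_i\le Cn\ell$.

*Proof.* Let $\Sigma$ be the second moment operator of $\phi_l$ on matrix space. We have $\Sigma\preceq CI$ and $\operatorname{tr}\Sigma\le\psi n^2$, so $\|\Sigma\|_F\le Cn\sqrt\psi$.

Let $g$ and $h$ each be a standard Gaussian vector divided by $\sqrt n$, with any joint law. Let $(g',h')$ be an independent copy. The second moment operator of $gh^*$ has squared Frobenius norm
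$$\mathbb E|g^*g'|^2|h^*h'|^2\le\mathbb E|g^*g'|^4\le4/n^2 .$$
Thus $\mathbb Eq(g,h)\le C\sqrt\psi$.

The quantity $\sqrt{q(u,v)}$ is a seminorm of $uv^*$, bounded by $C\|uv^*\|_F$. In particular, $q\le C\sqrt q$ on unit vectors. If unit vectors $u,v$ are each within $L^2$-distance $\kappa$ of such a Gaussian, gluing the couplings gives
$$\mathbb Eq(u,v)\le C(\psi^{1/4}+\kappa). \tag{10}$$

Next, evaluate $S_{l-1}$ on the null space of the first $n-j$ rows of $G_0$, where $j=\lceil n\sqrt\psi\rceil$. By (8),
$$\mathbb E\sigma_{\min}^2\le2(j^2/n+\psi n)/j\le C\sqrt\psi .$$
Put $a_0=\omega^{20}$ and $a_1=\omega^4$. For $r=0,1$, let $I_r$ consist of the indices with $\sigma_i\le a_r$, together with the index of $\sigma_{\min}$. Lemma 5 applies to any singular vector selected from $I_r$, and gives $\kappa=Ca_r^{1/4}$.

Select maximizers in (10). For the second bound below, take $u$ independent and uniform on the sphere. We obtain
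$$\mathbb E\max_{i,j\in I_1}q(u_i,v_j)\le C\omega,\qquad\mathbb E\max_{j\in I_0}\frac1{a_1n}\sum_iq(u_i,v_j)\le\frac{C\omega^5}{a_1}=C\omega .$$
The second bound also holds with the two sides exchanged. Let $\Xi$ be $\omega$ plus the sum of these three maxima.

Pairs in $I_1\times I_1$ contribute at most $Cn^2\ell^2\Xi$. Pairs with one index in $I_0$ and the other outside $I_1$ contribute at most $Cn^2\ell\,\Xi$. In every remaining pair, both singular values exceed $a_0$. These pairs contribute at most $\psi n^2/a_0^2\le\omega n^2$. ∎

### D. Proof of Lemma 3

Write $\nu_l(t)=\nu(S_l,t)$ and $b_l=2-2\sum_{i\le l}s_i\ge1$. For a large constant $C_1$, let $\mathcal E_l$ be the event
$$0.4-C_1l\ell^{-11}\le\nu_l(t)\le1.1+C_1l\ell^{-11}\quad\text{for all }t\in[\eta_l,b_l].$$
Note that $L\ell^{-11}\to0$.

*Initial step.* By (3) and (4), $\nu(G_0/\sqrt n,t)$ is uniformly close to $(\sqrt{t^2+4}-t)/2\in[0.41,1]$ on $[\eta_0,2]$, with probability $1-o(1)$. By (8), replacing this matrix by $S_0$ causes an expected uniform error of at most $C\sqrt\varepsilon/\eta_0^2=o(1)$. So $\mathbb P[\mathcal E_0]=1-o(1)$.

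*One step.* Fix $t\in[\eta_l,b_l]$ and write $s=s_l\le4\varrho t$. On $\mathcal E_{l-1}$, (3) shows that $\nu:=\nu_{l-1}(t)\in[1/4,2]$ and that $\nu_{l-1}\le2$ on $[t,\infty)$. For $d_i=(\sigma_i(S_{l-1})^2+t^2)^{-1/2}$, this gives
$$\frac1n\sum_id_i\le\sqrt2\int_t^\infty\frac{\nu_{l-1}(u)}u\,du\le C\ell . \tag{11}$$
We claim that on $\mathcal E_{l-1}$, outside an event of probability $C\ell^{-23}$,
$$|\nu_l(t)-\nu_{l-1}(t+s\nu)|\le C\ell^{-11}. \tag{12}$$

For a matrix $Y$, write $[Y]=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. Let
$$R=([S_{l-1}]-\mathrm it)^{-1},\qquad D=([S_{l-1}]^2+t^2)^{-1/2}.$$
Then $\operatorname{tr}R=2n\mathrm i\nu$, the matrix $D$ is block diagonal, and $R=D^{1/2}O^{-1}D^{1/2}$ for a unitary $O$. After a perturbation $Y$, the resolvent becomes
$$D^{1/2}(O+\tilde Y)^{-1}D^{1/2},\qquad\tilde Y=D^{1/2}[Y]D^{1/2}. \tag{13}$$

First take $Y=\sqrt{s/n}\,G_l$. By (F3) and (11), $\mathbb E\|\tilde Y\|\le C\sqrt{s\ell/t}\le C\ell^{-4}$. This norm is $\sqrt{s/n}/t$-Lipschitz in $G_l$, and $nt\ge\ell^{18}/2$. Hence $\|\tilde Y\|\le C\ell^{-4}$, except with probability $\ell^{-23}$.

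Expand (13) in a Neumann series. By (11), the terms of order three and higher change $\nu$ by at most $C\ell\|\tilde Y\|^3\le C\ell^{-11}$.

The first-order term has mean zero. By circular symmetry, $\mathbb E\,[Y]R[Y]=\mathrm is\nu I$. Since $\partial_tR=\mathrm iR^2$, the second-order term changes $\nu$ on average by $s\nu\,\partial_t\nu_{l-1}(t)$.

We have $\|R\|_F^2\le Cn/t$ and $\|R^2\|_F^2\le Cn/t^3$. By the Poincaré inequality, the first two terms contribute to $\nu$ a variance of at most
$$\frac C{n^2}\Big(\frac sn\|R^2\|_F^2+\frac{s^2}{n^2}\|R\|_F^2\|R^2\|_F^2\Big)\le\frac{C\varrho}{(nt)^2}\le C\ell^{-45}.$$
Chebyshev's inequality at level $\ell^{-11}$ and Taylor's formula with (3) now give (12) for the Gaussian perturbation alone.

Next add $Y'=\sqrt{s/n}\,\phi_l$. By Lemma 6,
$$\mathbb E\big[\mathbf 1_{\mathcal E_{l-1}}\|\tilde Y'\|_F^2\big]\le Csn\ell^2\omega .$$
Split the singular values of the off-diagonal block of $\tilde Y'$ at $\ell^{-12}$. By (11) and (13), the part of norm at most $\ell^{-12}$ changes $\nu$ by at most $C\ell^{-11}$.

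The other part has rank at most $\ell^{24}\|\tilde Y'\|_F^2$. Its expected effect on $\nu$ is therefore at most $C\varrho\ell^{26}\omega=C\ell^{-34}$. Markov's inequality completes the proof of (12). No independence between $G_l$ and $\phi_l$ was used.

*Conclusion.* Since $\nu\in[1/4,2]$, the point $t+s\nu$ lies in $[\eta_{l-1},b_{l-1}]$. Apply (12) on a geometric grid of ratio $1+\ell^{-11}$, which has $O(\ell^{12})$ points, and interpolate by (3). This shows that $\mathbb P[\mathcal E_{l-1}\setminus\mathcal E_l]\le C\ell^{-11}$. Hence $\mathbb P[\mathcal E_L]=1-o(1)$.

On $\mathcal E_L$, suppose that $\sigma_{\min}(S_L)>x:=17\eta_L$. Then
$$\nu_L(\eta_L)\le2\eta_L\,\nu_L(x)/x\le4/17,$$
a contradiction. Thus $\sqrt n\,\sigma_{\min}(S_L)\le17\sqrt n\,\eta_L\le\vartheta$. Including the conditioning on $\mathcal F$, the failure probability is at most $0.1+o(1)\le1/4$. ∎

## Appendix D: Proof of Theorem 2

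### A. A Communication Problem

Take $n,\ell,N$ and the weights from Proposition 1, and put $\eta=\ell^{19}/n$. In a *block*, player $l$ holds $X_l\in\mathbb C^{n\times n}$. Write $Y_l=c_lX_l/(3\sqrt n)$ and $S=\sum_lY_l$.

- A block is *bad* if $\sigma_{\min}(S)\le\eta/2$.
- A block is *good* if all $\|Y_l\|\le1$, $\sigma_{\min}(S)\ge2\eta$, and every row of $S^{-1}$ has squared norm at most $n$.

Under the hypothesis of Proposition 1, a block is bad with probability at least $1/2$.

Let $\gamma$ be the standard Gaussian law of one matrix. We claim that $p:=\gamma^N(\text{good})\ge e^{-\ell^{39}}$.

Under $\gamma^N$, we have $S=\sigma G/\sqrt n$ with a constant $\sigma\ge1/3$. Put $t=6\eta$. Shifting the variables in (F4) shows that all eigenvalues of $G^*G/n$ exceed $t^2$ with probability $e^{-n^2t^2}=e^{-36\ell^{38}}$. Conditionally on this event, they are distributed as $t^2$ plus the unconditioned eigenvalues.

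By (4), $\mathbb E\nu\le1$. Markov's inequality then gives $\|S^{-1}\|_F^2\le3n/\eta$ with conditional probability at least $1/2$. All entries of a Haar unitary have squared modulus at most $4\ell/n$ with probability $1-o(1)$. In that case, the squared row norms of $S^{-1}$ are at most $12\ell/\eta\le n$. Finally, (F3) handles the conditions $\|Y_l\|\le1$. This proves the claim.

**Lemma 7.** Consider a randomized blackboard protocol for $N$ players holding $b$ blocks. Suppose that it accepts with probability at least $2/3$ when all blocks are good, and at most $1/3$ when some block is bad. Then it uses at least $bn^2/\ell^C$ bits.

*Proof.* Repeat the protocol $O(\ln(10/p))$ times to reduce the error to $p/10$. Let $\Pi$ be the resulting transcript and $B'$ its maximal length.

*Isolating a block.* Draw the blocks independently from $\mu=\gamma^N(\cdot\mid\text{good})$. In each block, select a uniform player and reveal the matrices of all other players. The hidden matrices are conditionally independent. By superadditivity of information, some block $X$ satisfies
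$$\sum_lI(X_l;\Pi\mid X_{-l},W)\le NB'/b,$$
where $W$ contains the public coins and everything selected or revealed in the other blocks.

Given $W$, each hidden matrix of another block can be sampled privately by its owner. We thus obtain a protocol for the single block $X$, with the same error guarantees and with
$$\mathbb P[\Pi=\pi\mid X=x,W]=\prod_la_l(x_l).$$
The factors depend on $(\pi,W)$. Put $r_l=a_l/\int a_l\,d\gamma$.

*Bounding the densities.* Let $p(x_{-l})$ be the $\gamma$-probability that $x_l$ completes a good block. Then
$$\int a_l\,d\mu(\cdot\mid x_{-l})\le\frac{\int a_l\,d\gamma}{p(x_{-l})},\qquad\mathbb E_\mu\frac1{p(X_{-l})}\le\frac1p .$$
Therefore $\mathbb E_\mu\ln r_l(X_l)\le I(X_l;\Pi\mid X_{-l},W)+\ln(1/p)$.

Under $\gamma^N$, the posterior density of $X_l$ with respect to $\gamma$ is $r_l$. Since $\mu\le\gamma^N/p$, it follows that $\mathbb P_\mu[r_l\le e^{-z}]\le e^{-z}/p$. The negative part of $\ln r_l$ thus has mean at most $1+\ln(1/p)$, and
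$$\sum_l\mathbb E_\mu(\ln r_l)_+\le\Gamma:=N\big(B'/b+2\ln(1/p)+1\big).$$

*Finding bad blocks.* Let $\mathcal G$ be the event that all $r_l\le e^{4\Gamma}$. Under $\mu$, acceptance and $\mathcal G$ occur together with probability at least $1/2$. Under $\gamma^N$, this probability is at least $p/2$.

Work under $\gamma^N$ and discard the pairs $(\pi,W)$ with $\mathbb P[\mathcal G\mid\pi,W]<p/4$. This loses at most $p/4$. Given a remaining pair and $\mathcal G$, the matrices are independent, with total relative entropy at most $4N\Gamma+\ln(4/p)$.

If that total met the hypothesis of Proposition 1, a bad block would be accepted with probability at least $p/8>p/10$. This is impossible, so $4N\Gamma+\ln(4/p)>n^2/\ell^C$. The lemma follows because $N$ and $\ln(1/p)$ are polylogarithmic in $n$. ∎

### B. The Bandit Instance

Set
$$n=\Big\lfloor\frac{\min\{\sqrt{H_0/d},\,d\}}{\ln^{16}d}\Big\rfloor,\quad P=\lceil(a+1)\log_2d\rceil,\quad k=2nP(N+1),\quad b=\Big\lfloor\frac{d-1}k\Big\rfloor .$$
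For large $d$, we have $n\ge\ln d-1$, $M\ge N+1$ and $b\ge d/(4k)$. The players first reject if some $\|Y_l\|>1$.

Replace each complex matrix by its real $2n\times2n$ form. This preserves the values of the singular values and the row norms of the inverse. Let $Y^{(t)}$ mean $Y$ for odd $t$ and $Y^\top$ for even $t$.

Each block receives $k$ coordinates of $\mathbb R^d$. They are grouped into vectors $w_t,z_{t,l}\in\mathbb R^{2n}$, for $t\in[P]$ and $0\le l<N$. With $w_{P+1}=0$, consider the linear forms
$$z_{t,l}-Y_l^{(t)}w_t,\qquad\sum_lz_{t,l}-\eta w_{t+1}. \tag{14}$$
They are the rows of a $k\times k$ matrix $\mathcal T$, and each row has norm at most $\sqrt{N+1}$.

Let $e_0$ be a further coordinate vector. Put $\rho=2^{-P}$, $h=1/(4\sqrt{nN})$ and $\theta^*=e_0/2$. The arms are as follows.

- *Helper $l$* has $e_0$ and, for every block, the rows of the first type that involve $Y_l$. Helper $0$ also has the rows of the second type. All rows are divided by $\sqrt{N+1}$.
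- One *client* has the reference arm $\rho he_0$ and the arms $\pm\rho e_j$, for every coordinate $j$ of $w_1$ in every block.
- Any remaining agents have only $e_0$.

Then $K\le3d$ and $\Delta=\rho h/2\ge d^{-a-3}$. The client's best arm is the reference arm, and every other agent's best arm is $e_0$.

**Case 1: all blocks are good.** Take any $\xi=(w,z)$ in one block and put $\kappa=\sqrt{N+1}\,\|\mathcal T\xi\|$. Combining the forms (14) gives
$$\|S^{(t)}w_t-\eta w_{t+1}\|\le\kappa .$$
Since $\sigma_{\min}(S)\ge2\eta$, backward induction yields $\eta\|w_t\|\le\kappa$ for all $t$. Hence $\|Sw_1\|\le2\kappa$, and each coordinate of $w_1$ is at most $2\sqrt n\,\kappa$ in absolute value. Equivalently,
$$e_je_j^\top\preceq4n(N+1)\,\mathcal T^\top\mathcal T .$$

Let $\lambda$ put weight $1/2$ on $e_0$ and spread the rest uniformly over the row arms. Then $\|e_j\|^2_{V(\lambda)^{-1}}\le8n(N+1)^2d$. Each of the client's ratios in the definition of $H$ is therefore $O(dn^2N^3)$, and each helper's ratio is $O(d)$. By the choice of $n$, we have $H\le H_0$.

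With probability at least $0.8$, the algorithm thus stops within $d^a$ rounds and $B$ bits, and the client returns the reference arm.

**Case 2: some block is bad.** Choose unit vectors with $Sv=\sigma u$ and $S^\top u=\sigma v$, where $\sigma\le\eta/2$. In that block, define $\xi$ by
$$w_t=(\sigma/\eta)^{t-1}\begin{cases}v,&t\text{ odd},\\u,&t\text{ even},\end{cases}\qquad z_{t,l}=Y_l^{(t)}w_t .$$
All forms (14) vanish except those of the second type with $t=P$. So $\|\mathcal T\xi\|\le2^{-P}$, and $\|\xi\|^2\le\frac43(N+1)<3N$.

The parameter $\theta'=\theta^*+\xi/(2\sqrt N)$ has norm less than one. Under $\theta'$, some client arm has mean at least $\rho/(2\sqrt{2nN})>\rho h/2$, so the reference arm is wrong. An arbitrarily small perturbation of $\theta'$ removes any ties.

Every arm's mean differs by at most $2^{-P}$ between $\theta^*$ and $\theta'$. The relative entropy between the two executions over $d^a$ rounds is therefore at most $Md^a4^{-P}=o(1)$. By $\delta$-correctness under $\theta'$ and Pinsker's inequality, the probability under $\theta^*$ of stopping by then with the reference arm is at most $\delta+o(1)<1/3$.

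### C. Simulation

Player $l$ simulates helper $l$ under $\theta^*$. The other agents and the coordinator do not depend on the input, so they are simulated with public coins. All messages are written on the blackboard.

To locate the next session, each player runs its helper forward and announces the first round at which it would open one. Rounds simulated beyond the earliest session are discarded. This costs $O(aN\log d)$ bits per session and accounts for the information carried by silence.

The simulation is cut off after $d^a$ rounds or $B$ bits. The players accept if the algorithm has stopped and the client has returned the reference arm. By Cases 1 and 2, Lemma 7 applies to this protocol, which uses $O(aBN\log d)$ bits. Hence
$$B\ge\frac{bn^2}{\ln^Cd}\ge\frac{dn}{\ln^Cd}\ge\frac{\min\{\sqrt{dH_0},\,d^2\}}{\ln^Cd}.\qquad∎$$
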